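\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,tikz,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The Forward Start Straddle and General Linear Programming]{Martingale Optimal Transport for the Forward Start Straddle Is as Hard as General Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the model-independent upper price bound of the forward start straddle $|Y-X|$ for discrete marginals on the real line. For payoffs with the martingale Spence Mirrlees property, such a bound is found by a greedy algorithm and is given by a convex hull formula. No comparable solution is known for the straddle problem of Hobson and Neuberger. We show that this problem contains all of linear programming. Every polytope is affinely isomorphic to its set of optimal transport plans for suitable marginals. Solvability of $m$ linear equations in $n$ bounded variables reduces in $O(mn)$ operations to one price computation, and the problem is $\mathsf P$-complete. Without any complexity assumption, we prove that on suitable supports with $L$ points every formula for the price made of arithmetic operations, maxima and comparisons has size at least $\exp(\delta L^{1/4})$. The first and the last of these results also hold for forward start calls of any strike and for a range of power payoffs.
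\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} martingale optimal transport; forward start straddle; linear programming; universality; formula size}

\section{Introduction}

Call prices for two maturities determine the laws $\mu$ and $\nu$ of an asset price at these dates, but not the joint law. The largest price of an option with payoff $c(X,Y)$ that is compatible with the calls is the maximum of $\Eop[c(X,Y)]$ over all martingales $(X,Y)$ with these marginals. Hobson and Neuberger \cite{HN} studied this problem for the forward start straddle $c(x,y)=|y-x|$, and \cite{BHP} developed it into the theory of martingale optimal transport. For finitely supported marginals it is a linear program, which is also the basis of numerical methods, see \cite{GO}.

Much of the appeal of the theory on the real line comes from explicit solutions. Beiglb\"ock and Juillet \cite{BJ} introduced the left-monotone transport plan, which is optimal under the martingale Spence Mirrlees condition $c_{xyy}>0$ of \cite{HT}. This plan can be written down in terms of convex hulls of put price functions, see \cite{BHN,HNo}. For marginals with $N$ and $M$ atoms, B\"auerle and Schmithals \cite{BS} showed by elementary means that it is the only solution of the linear program, and that a greedy algorithm finds it in at most $N+M-1$ steps.

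It is natural to ask whether the straddle can be treated in the same way. Its optimal plan looks just as simple: for atomless $\mu$ it is unique and lies on the graphs of two increasing functions, see \cite{HN} and \cite[Theorem 7.3]{BJ}. But these are existence results. Hobson and Klimmek \cite{HK} construct the plan when $\mu$ lives on an interval and $\nu$ on its complement. Jourdain and Shao \cite{JS} show that in general monotonicity does not determine it. The lack of a general construction is pointed out in \cite{HK} and \cite{BHN}.

In this paper we explain this lack by showing that the discrete straddle problem is as general as linear programming itself. First, every polytope is affinely isomorphic to its set of optimal plans for suitable marginals (Corollary \ref{cor:polytope}). Second, an arbitrary system of $m$ linear equations in $n$ bounded variables is turned, in $O(mn)$ operations, into a pair of marginals whose straddle price tells whether the system is solvable. An algorithm as fast as that of \cite{BS} would therefore decide dense linear systems with inequality constraints in the time needed to read them. The problem is also $\mathsf P$-complete, and it stays $\mathsf P$-hard for marginals with densities (Theorem \ref{theo:complexity}). Third, and without any complexity assumption, every formula for the price made of arithmetic operations, maxima and comparisons has size exponential in a power of the number of atoms (Theorem \ref{theo:formula}). Under the Spence Mirrlees condition, polynomial size suffices. The first and the third result extend to a class of payoffs which includes all forward start calls and the polynomial $-(y-x)^4$.

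The closest earlier results we know of concern other problems: two-commodity flows \cite{Itai,DKZ} and three-way transportation polytopes \cite{DO} are universal for linear programming. There the instance is encoded in a network or in the line sums of a three-way array. Here the payoff is fixed, and the only data are two measures on the line. Supports of extremal martingale plans are studied in \cite{CM}. Our proof takes the shape of the superhedge from \cite{HN}, and the idea of doing arithmetic with collinear points goes back to von Staudt. The formula bound follows Mulmuley's idea \cite{Mul} of counting breakpoints along a one-parameter family, and it uses the tent map expansion of the parabola as in \cite{Yar}.

The results concern exact solutions. They do not rule out good approximation schemes, and general linear programming methods of course apply, including the strongly polynomial ones announced recently, see \cite{SP}. We also prove nothing about the lower price bound of the straddle.

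Section \ref{sec:prelim} fixes the notation. Section \ref{sec:three} describes the optimal plans when a superhedge is tight at three points in each row, and Section \ref{sec:schedule} constructs many such superhedges. Section \ref{sec:algo} contains the algorithm which writes a matrix into the atoms of $\nu$. The main theorems are derived in Sections \ref{sec:universal} and \ref{sec:formula}, and Section \ref{sec:example} works out a small instance.

\section{Preliminary Results and the Pricing Problem}\label{sec:prelim}

Let $\mu=\sum_{j=1}^N\omega_j\delta_{x_j}$ and $\nu=\sum_{i=1}^M\vartheta_i\delta_{y_i}$ be probability measures on $\R$, where zero weights are allowed. The upper price bound $P(\mu,\nu)$ of a payoff $c$ is the value of the linear program
\begin{align}\tag{P}
\max\quad&\sum_{j,i}q_{j,i}\,c(x_j,y_i)\\
\notag\text{s.t.}\quad&\sum_i q_{j,i}=\omega_j,\qquad \sum_j q_{j,i}=\vartheta_i,\qquad \sum_i q_{j,i}(y_i-x_j)=0,\qquad q\ge0.
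\end{align}
Its feasible points are called \emph{martingale transport plans}. The dual program is
\begin{align}\tag{D}
\min\quad&\sum_j\omega_j\varphi_j+\sum_i\vartheta_i\psi(y_i)\\
\notag\text{s.t.}\quad&\varphi_j+\psi(y_i)+h_j(y_i-x_j)\ge c(x_j,y_i)\quad\text{for all }j,i.
\end{align}
Its feasible points are called \emph{superhedges}, and its objective is their \emph{cost}. The value of a plan is at most the cost of a superhedge. Equality holds if and only if the plan charges only pairs $(x_j,y_i)$ at which the superhedge is tight.

For a finitely supported signed measure $\sigma$ let
\[
C_\sigma(z)=\int(y-z)_+\,\sigma(dy)
\]
be its call price function. It is piecewise affine, and its \emph{kink} at $y$, by which we mean the jump of its slope, is $\sigma(\{y\})$. We write $\le_c$ for the convex order. The following is classical, see \cite{Str} and \cite[Section 2.2]{BJ}.

\begin{lemma}\label{lem:order}
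Suppose that $\mu$ and $\nu$ have the same mean. Then (P) is feasible if and only if $\mu\le_c\nu$, and this holds if and only if $C_\mu\le C_\nu$ at all the points $x_j$ and $y_i$.
\end{lemma}

\section{The Problem with Three Contact Points}\label{sec:three}

We will choose a superhedge first and the marginals afterwards. Let $\cY\subset\R$ be finite, and let $(Y_e)_{e\in E}$ be a family of distinct three-point subsets of $\cY$, called \emph{triples}.

\begin{definition}\label{def:exposed}
The triples are \emph{exposed} by $c$ if there are a function $\psi:\cY\to\R$, numbers $\varphi_e,h_e$ and points $x_e\in(\min Y_e,\max Y_e)$ such that
\begin{equation}\label{eq:exposed}
\varphi_e+\psi(y)+h_e(y-x_e)\ge c(x_e,y),\qquad e\in E,\ y\in\cY,
\end{equation}
with equality if and only if $y\in Y_e$.
\end{definition}

The points $x_e$ are then distinct. Indeed, if $x_e=x_{e'}$, the affine function $\varphi_e-\varphi_{e'}+(h_e-h_{e'})(y-x_e)$ is nonpositive on $Y_e$ and nonnegative on $Y_{e'}$. So it vanishes at $x_e$ and is nonpositive at points on both sides of $x_e$. Hence it is zero, and $Y_e=Y_{e'}$.

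A \emph{butterfly} on $Y_e$ is a nonzero signed measure on $Y_e$ with total mass and first moment zero. It is unique up to a factor. We fix a butterfly $\beta_e$ for each $e$ and put
\[
V=\Big\{t\in\R^E:\ \sum_e t_e\beta_e=0\Big\}.
\]
For exposed triples, the probability measures on $Y_e$ with mean $x_e$ form a segment $\{\rho_e+s\beta_e:0\le s\le\gamma_e\}$ with $\gamma_e>0$. Given vectors $a\le b$ in $\R^E$ with $a\ne b$, let $\tilde\omega_e=(b_e-a_e)/\gamma_e$ and $\Omega=\sum_e\tilde\omega_e$, and define
\begin{equation}\label{eq:marginals}
\mu=\frac1\Omega\sum_e\tilde\omega_e\delta_{x_e},\qquad
\nu=\frac1\Omega\sum_e(\tilde\omega_e\rho_e-a_e\beta_e),\qquad
H=\frac1\Omega\sum_e\tilde\omega_e\varphi_e+\int\psi\,d\nu.
\end{equation}
Here $\mu$ is a probability measure, and $\nu$ is a signed measure with the same mass and mean.

\begin{lemma}\label{lem:transfer}
The set $\{t\in V:a\le t\le b\}$ is nonempty if and only if $\nu\ge0$, $\mu\le_c\nu$ and $P(\mu,\nu)=H$. In this case
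\begin{equation}\label{eq:plan}
t\mapsto\frac1\Omega\sum_e\delta_{x_e}\otimes\big(\tilde\omega_e\rho_e+(t_e-a_e)\beta_e\big)
\end{equation}
is an affine bijection from this set onto the set of optimal plans.
\end{lemma}

\begin{proof}
The nonnegative measures on $Y_e$ with mass $\tilde\omega_e$ and first moment $\tilde\omega_ex_e$ are exactly the measures $\tilde\omega_e\rho_e+(t_e-a_e)\beta_e$ with $a_e\le t_e\le b_e$. They add up to $\Omega\nu$ if and only if $t\in V$. So \eqref{eq:plan} is a bijection onto the martingale transport plans from $\mu$ to $\nu$ which charge only pairs where \eqref{eq:exposed} is tight. These are the plans of value $H$, and no plan has a larger value.
\end{proof}

It remains to find exposed triples for which $V$ is the kernel of a prescribed matrix.

\section{Schedules and a Kind of Hobson Neuberger Condition}\label{sec:schedule}

Our triples come from a row of particles which move to the right, one at a time.

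\begin{definition}\label{def:schedule}
Let particles $0,\dots,K$ start at $g_0<\dots<g_K$. A \emph{schedule} is a sequence of moves $\tau=1,\dots,T$. Each move takes one particle $k$ from its position $y$ to a position $y'>y$, where $y'<g_{k+1}$ if $k<K$. Let $w^-$ and $w^+$ be the current positions of the particles $k-1$ and $k+1$. The move has one of four types:
\begin{itemize}
\item a \emph{cut} creates the triple $\{w^-,y,y'\}$;
\item an \emph{extension} creates the triple $\{y,y',w^+\}$;
\item a \emph{free move} creates both triples;
\item a \emph{test} creates no triple.
\end{itemize}
A type may be used only if the neighbours it refers to exist. We let $\cY$ be the set of all positions ever occupied. For a triple $Y_e=\{y,y',w\}$ with $w=w^\pm$ we use the butterfly
\begin{equation}\label{eq:butterfly}
\beta_e=\lambda\delta_{y'}+(1-\lambda)\delta_w-\delta_y,\qquad\lambda=\frac{y-w}{y'-w}.
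\end{equation}
\end{definition}

\begin{lemma}\label{lem:straddle}
The triples of every schedule are exposed by $c(x,y)=|y-x|$.
\end{lemma}

\begin{proof}
Put $\theta_\tau=\tau/(T+1)$. Define a continuous piecewise affine function $\psi$ on $[g_0,\max\cY]$ with $\psi(g_0)=0$ as follows. If move $\tau$ takes particle $k$ from $y$ to $y'$, the slope on $[y,y']$ is $2k+\theta_\tau$. Between the last position of particle $k$ and $g_{k+1}$, the slope is $2k+\frac32$. The slopes increase strictly from left to right, so $\psi$ is convex. For all $k$ and $\tau$, its supporting line of slope $2k+\theta_\tau$ touches it, within $\cY$, exactly at the positions of particle $k$ just before and just after move $\tau$.

Let the triple $Y_e$ be created by move $\tau$ and involve the particles $k-1$ and $k$. Let $\ell^-$ and $\ell^+$ be the supporting lines of slopes $2k-2+\theta_\tau$ and $2k+\theta_\tau$, and let $x_e$ be the point where they meet. We have $\ell^->\ell^+$ at the contact points of $\ell^-$, and the reverse inequality at those of $\ell^+$. Thus $\min Y_e<x_e<\max Y_e$. Since the slopes differ by $2$,
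\[
\psi(y)\ge\max\{\ell^-(y),\ell^+(y)\}=\ell^+(x_e)+(2k-1+\theta_\tau)(y-x_e)+|y-x_e|
\]
for $y\in\cY$, with equality exactly on $Y_e$. This is \eqref{eq:exposed}.
\end{proof}

A reader interested only in the straddle can go on to Section \ref{sec:algo}. The piecewise affine form of the payoff is not essential, however. What matters is that some superhedge is tight along two increasing curves.

\begin{definition}\label{def:HN}
Let $I\subseteq\R$ be an open interval. A payoff $c:I^2\to\R$ satisfies the \emph{Hobson Neuberger condition} if there are functions $\varphi_0,\psi_0,h_0:I\to\R$ and increasing bijections $\underline y,\overline y:I\to I$ with $\underline y(x)<x<\overline y(x)$ such that
\[
\bar c(x,y)=c(x,y)-\varphi_0(x)-\psi_0(y)-h_0(x)(y-x)
\]
has the following properties. It is continuous and nonpositive, it vanishes exactly on the graphs of $\underline y$ and $\overline y$, it is of class $C^2$ near these graphs, and $\bar c_{xy}>0$ on them.
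\end{definition}

\begin{lemma}\label{lem:examples}
The following payoffs satisfy the Hobson Neuberger condition.
\begin{enumerate}
\item[(a)] $|y-x|^p$ for $0<p<2$, and $-|y-x|^p$ for $p>2$, on $I=\R$.
\item[(b)] $f(y-x)$ on $I=\R$, where $f$ is continuous and affine near $-\infty$ and near $+\infty$, with a strictly larger slope near $+\infty$.
\item[(c)] The forward start call $(y-\kappa x)_+$ on $I=(0,\infty)$, for every $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a payoff $f(y-x)$ it suffices to find a quadratic polynomial $Q\ge f$ which touches $f$ at exactly two points $z^-<0<z^+$, with $f$ of class $C^2$ near them and $f''(z^\pm)<Q''$. Since $(y-x)^2=y^2-x^2-2x(y-x)$, we may then take $\bar c=(f-Q)(y-x)$.

In (a) we use $Q(z)=\pm(1+\frac p2(z^2-1))$, with the sign of the payoff, and $z^\pm=\pm1$. The required properties hold because $s\mapsto\pm s^{p/2}$ has negative second derivative. In (b) we subtract an affine function, so that $f(z)=\gamma|z-\kappa|$ outside a bounded set, with $\gamma>0$. Then $Q(z)=\gamma((z-\kappa)^2+R^2)/(2R)$ and $z^\pm=\kappa\pm R$ work for large $R$.

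In (c) put $z^-=\kappa\log R/(R-1)$ and $z^+=Rz^-$, with $R$ so large that $1$ and $\kappa$ lie in $(z^-,z^+)$. The strictly convex function
\[
Q(z)=\frac{z\log(z/z^-)-z+z^-}{\log R}
\]
is tangent to $0$ at $z^-$ and to $z-\kappa$ at $z^+$. Moreover $xQ(y/x)$ is the sum of $y\log y/\log R$ and a function which is affine in $y$. So we may take $\bar c=(y-\kappa x)_+-xQ(y/x)$. It vanishes exactly for $y=z^\pm x$, and there $\bar c_{xy}=yQ''(y/x)/x^2>0$.
\end{proof}

\begin{lemma}\label{lem:general}
Let $c$ satisfy the Hobson Neuberger condition and let $K\ge1$. There are $g_0<\dots<g_K$ in $I$ with the following property. For every sequence $k_1,\dots,k_T\in\{0,\dots,K\}$ there is an $\eta>0$ such that $c$ exposes the triples of every schedule which starts at $g_0,\dots,g_K$, moves the particles in this order, and keeps each particle $k$ in $[g_k,g_k+\eta]$.
\end{lemma}

\begin{proof}
We may assume $c=\bar c$. Choose $g_0\in I$ and put $\xi_k=\underline y^{-1}(g_{k-1})$ and $g_k=\overline y(\xi_k)$ for $k=1,\dots,K$. For $x$ near $\xi_k$ define
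\begin{gather*}
\Delta_k(x)=\frac{c(x,g_k)-c(x,g_{k-1})}{g_k-g_{k-1}},\\
\alpha_k^-(x)=c_y(x,g_{k-1})-\Delta_k(x),\qquad\alpha_k^+(x)=c_y(x,g_k)-\Delta_k(x).
\end{gather*}
The gradient of $c$ vanishes on the two graphs, and $c_{xy}>0$ there. Hence $\alpha_k^\pm(\xi_k)=0$ and $(\alpha_k^\pm)'(\xi_k)>0$. With local inverses we can therefore define
\[
s_0(\theta)=\theta,\qquad \xi_k(\theta)=(\alpha_k^-)^{-1}(s_{k-1}(\theta)),\qquad s_k(\theta)=\alpha_k^+(\xi_k(\theta)).
\]
These functions are continuous and strictly increasing on some interval $[0,\theta^*]$, and $\xi_k(0)=\xi_k$. We take $\theta^*>0$ so small that for all $\theta\in[0,\theta^*]$ and all $k$:
\begin{enumerate}
\item[(i)] $g_{k-1}<\xi_k(\theta)<g_k$, and $c$ is $C^2$ near $(\xi_k(\theta),g_{k-1})$ and $(\xi_k(\theta),g_k)$;
\item[(ii)] the function $c(\xi_k(\theta),\cdot)$ minus its affine interpolant at $g_{k-1}$ and $g_k$ is negative at all other $g_i$.
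\end{enumerate}
This is possible because both statements hold for $\theta=0$.

Put $\theta_\tau=\tau\theta^*/(T+1)$, also for half-integers $\tau$. Let $\psi(g_k)=0$. If move $\tau$ takes particle $k$ from $y$ to $y'$, let $\psi(y')=\psi(y)+s_k(\theta_\tau)(y'-y)$. Then $\psi=O(\eta)$.

Fix a triple $Y_e$ which is created by move $\tau$ and involves the particles $k-1$ and $k$. Let $\ell_\theta$ be the sum of $c(\xi_k(\theta),\cdot)$ and an affine function, chosen such that $\ell_\theta=\psi$ at the positions of these two particles just before move $\tau$. As $\eta\to0$, the slope of the affine function tends to $-\Delta_k(\xi_k(\theta))$. So if a move $\tau'$ takes a particle $k'\in\{k-1,k\}$ from $z$ to $z'$, the mean value theorem gives
\begin{equation}\label{eq:slopes}
\frac{(\psi-\ell_\theta)(z')-(\psi-\ell_\theta)(z)}{z'-z}=s_{k'}(\theta_{\tau'})-s_{k'}(\theta)+o(1),
\end{equation}
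uniformly in $\theta$ and in the schedule.

Let $\eta$ be small. For $\tau'=\tau$ the left side of \eqref{eq:slopes} is continuous in $\theta$, positive at $\theta_{\tau-1/2}$ and negative at $\theta_{\tau+1/2}$. Fix a zero $\theta$ between these values. For this $\theta$, the expression \eqref{eq:slopes} is negative when $\tau'<\tau$ and positive when $\tau'>\tau$. Hence $\psi-\ell_\theta$ vanishes on $Y_e$ and is positive at all other positions of the two particles. By (ii) it is positive at the positions of the remaining particles. With $x_e=\xi_k(\theta)$ this is \eqref{eq:exposed}, and (i) gives $\min Y_e<x_e<\max Y_e$.
\end{proof}

\section{An Algorithm for the Construction of a Schedule with Given Kernel}\label{sec:algo}

The payoff plays no role in this section. We begin with a geometric description of the space $V$ of a schedule.

Given positions of the particles, a \emph{polygon} is a continuous function on $\R$ which is affine between neighbouring particles and zero outside the interval between the outermost ones. Its values at the particles are its \emph{heights}.

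\begin{definition}\label{def:run}
A \emph{run} of a schedule is a sequence $W_0,\dots,W_T$ with $W_0=W_T=0$, where $W_\tau$ is a polygon for the positions after move $\tau$, which obeys the following rules. If move $\tau$ takes a particle from $y$ to $y'$, the heights at the other particles do not change. The new vertex $(y',W_\tau(y'))$ is subject to the type of the move:
\begin{itemize}
\item for a cut, it lies on the graph of $W_{\tau-1}$;
\item for an extension, it lies on the prolongation of the piece of $W_{\tau-1}$ just left of $y$;
\item for a free move, it has any height;
\item for a test, $W_{\tau-1}$ must have no kink at $y$, and $W_\tau=W_{\tau-1}$.
\end{itemize}
\end{definition}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.95]
\foreach \sh/\hh/\nm in {0/0.7/cut,4.3/1.6/extension,8.6/-0.3/free move}{
\begin{scope}[xshift=\sh cm]
\draw[dashed] (0,0)--(1,1)--(3,0);
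\draw[thick] (0,0)--(1.6,\hh)--(3,0);
\fill (1.6,\hh) circle (0.06);
\draw (0,-0.6)--(3,-0.6);
\foreach \pp in {0,1,1.6,3}{\draw (\pp,-0.67)--(\pp,-0.53);}
\node at (0,-0.95) {$w^-$};
\node at (1,-1.03) {$y$};
\node at (1.6,-0.98) {$y'$};
\node at (3,-0.95) {$w^+$};
\node at (1.5,-1.55) {\nm};
\end{scope}}
\end{tikzpicture}
\caption{The polygon before (dashed) and after (solid) a move.}
\end{figure}

\begin{lemma}\label{lem:runs}
For $t\in V$ let $\sigma_\tau$ be the sum of $t_e\beta_e$ over the triples of the first $\tau$ moves. Then $t\mapsto(C_{\sigma_\tau})_{\tau=0}^T$ is a linear bijection from $V$ onto the space of runs. If $Y_e$ is created by a cut or an extension starting at $y$, then $t_e$ is the kink at $y$ just before that move.
\end{lemma}

\begin{proof}
The measure $\sigma_\tau$ has no mass at positions not yet reached. It has none at positions already left either, because no later butterfly charges them and $\sigma_T=0$. As its total mass and first moment vanish, $C_{\sigma_\tau}$ is a polygon.

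Now take any two polygons $W$ and $W'$ for the positions before and after a move. Their heights at the other particles agree if and only if $W'-W$ vanishes outside $(w^-,w^+)$, where a missing neighbour is read as $\mp\infty$. In that case $W'-W$ is determined by its values at $y$ and $y'$. The call price function of the butterfly on $\{w^-,y,y'\}$ is a tent which vanishes at $y'$ but not at $y$. That of the butterfly on $\{y,y',w^+\}$ is a tent which vanishes at $y$ but not at $y'$.

The rules of Definition \ref{def:run} say that $W'-W$ vanishes at $y'$ for a cut, at $y$ for an extension, and at both points for a test. So in all four cases the rule holds if and only if $W'-W$ is a linear combination of the tents created by the move, and the coefficients are then unique. This proves the bijection. The last claim holds because $\beta_e(\{y\})=-1$ and no kink remains at $y$.
\end{proof}

Let $A\in[-1,1]^{m\times n}$ with $m,n\ge1$, let $K=4n+5$, and let $\eps>0$ be small. We group the particles into \emph{blocks}. For $1\le j\le n+1$, block $j$ consists of the four particles $4j-3,\dots,4j$. Block $0$ consists of particle $0$, which counts as its last particle. Block $n+2$ consists of particle $K$, which counts as its first particle.

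A polygon is \emph{straight} if for $1\le j\le n+1$ it agrees with an affine function $D_j$ between the first and the last particle of block $j$. We put $D_0=D_{n+2}=0$. Every choice of $D_1,\dots,D_{n+1}$ belongs to exactly one straight polygon. The unknowns of the system $Au=0$ will be stored in the slopes of the $D_j$. We use four operations on straight polygons, in which every move has length $\eps$ unless stated otherwise.

\begin{description}
\item[Idle move] This is a move of any length. It is a cut for the first particle of a block, a test for the second and the third, and an extension for the last.

\item[Reset block $j$] Move its four particles freely. Then test the second and the third.

\item[Lift block $j$] Let $p_1<p_2<p_3<p_4$ be the positions of its particles. Move the second freely, extend the third, extend the fourth, and make a cut with the first, of length
\begin{equation}\label{eq:epsprime}
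\eps'=\frac{\eps^2(p_2-p_1+\eps)}{(p_3-p_2-\eps)(p_4-p_3-\eps)}.
\end{equation}
Then move the second and the third freely, and test both.

\item[Compare blocks $j-1$ and $j$ at $z$] Extend the last particle of block $j-1$ to the position $z$. Then test the first particle of block $j$.
\end{description}

\begin{lemma}\label{lem:operations}
Applied to a straight polygon, each operation ends in a straight polygon, and the possible outcomes are as follows.
\begin{enumerate}
\item[(a)] An idle move is always possible and changes none of the $D_j$.
\item[(b)] A reset replaces $D_j$ by an arbitrary affine function.
\item[(c)] A lift adds an arbitrary constant to $D_j$.
\item[(d)] A comparison is possible if and only if $D_{j-1}(z)=D_j(z)$, and it changes none of the $D_j$.
\end{enumerate}
In (b) and (c) the other blocks are unaffected. In all cases the first and the last polygon determine the intermediate ones.
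\end{lemma}

\begin{proof}
In (a) the vertex slides along the graph of the function of its block. In (b) the free moves choose four arbitrary heights, and the tests say that the four vertices are collinear.

For (c) we measure the four heights relative to $D_j$. After the first move they are $(0,\zeta,0,0)$ with arbitrary $\zeta$. The two extensions give the third and the fourth particle the heights
\[
-\frac{\zeta\eps}{p_3-p_2-\eps}\qquad\text{and}\qquad\frac{\zeta\eps^2}{(p_3-p_2-\eps)(p_4-p_3-\eps)}.
\]
The cut gives the first particle the height $\zeta\eps'/(p_2-p_1+\eps)$. By \eqref{eq:epsprime} this equals the height of the fourth. The remaining moves keep these two heights and force the inner vertices onto the line joining the outer ones. So $D_j$ is shifted by a constant, which is a fixed nonzero multiple of $\zeta$.

In (d) the extension leads to a vertex $(z,D_{j-1}(z))$. The next vertex has no kink if and only if the piece joining the two lies on the graph of $D_j$, that is, if and only if $D_{j-1}(z)=D_j(z)$.
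\end{proof}

We extend $A$ by zeros to the index range $0\le i\le m$, $1\le j\le n+2$, and put
\begin{equation}\label{eq:z}
z_{i,j}=g_{4j-4}+(5i+3+A_{i,j})\eps.
\end{equation}

\medskip
\noindent\textbf{Algorithm (schedule for $A$):} Carry out the rounds $i=0,\dots,m$. At the start of round $i$, particle $k$ is at $g_k+5i\eps$.
\begin{description}
\item[Step 1] If $i=0$, reset the blocks $1,\dots,n+1$. If $i\ge1$, lift them.
\item[Step 2] For $j=1,\dots,n+2$, compare the blocks $j-1$ and $j$ at $z_{i,j}$.
\item[Step 3] Bring each particle $k$ to $g_k+5(i+1)\eps$ by one idle move. Begin with the last particles of the blocks.
\end{description}
After round $m$, move each of the particles $1,\dots,K-1$ freely.
\medskip

For $1\le j\le n$, let $e_j$ be the triple created in Step 3 of round $0$ by the extension starting at $z_{0,j}$.

\begin{theorem}\label{theo:kernel}
Let $g_0<\dots<g_K$. For all small $\eps>0$ the algorithm produces a schedule with $O(mn)$ moves. The order of the moves does not depend on $\eps$, and no particle travels further than $(5m+6)\eps$. The map
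\[
t\mapsto(t_{e_1},\dots,t_{e_n})
\]
is a linear bijection from $V$ onto $\ker A$.

If $g_k=k$ one can take $\eps=1/(20(m+1))$. Then $|t_e|\le C(mn)^3\max_j|t_{e_j}|$ for all $t\in V$ and $e\in E$, where $C$ is an absolute integer constant.
\end{theorem}

\begin{proof}
For small $\eps$ we have $0<\eps'\le\eps$. In Steps 1 and 2 the first particle of a block then travels at most $2\eps$, and the inner ones at most $3\eps$. The last particle travels at most $\eps$ in Step 1, and Step 2 takes it to a distance between $2\eps$ and $4\eps$ from where it began the round. Hence all moves go to the right. We obtain a schedule if in addition $(5m+6)\eps$ is smaller than all gaps $g_{k+1}-g_k$. Each round has $O(n)$ moves.

Consider a run. By Lemma \ref{lem:operations} the slopes of the $D_j$ are the same in Step 2 of all rounds. Let $v_j$ be the slope of $D_j-D_{j-1}$, for $1\le j\le n+2$. The comparisons of round $i$ say that
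\begin{equation}\label{eq:differences}
D_j(z)-D_{j-1}(z)=v_j(z-z_{i,j}),\qquad z\in\R,\quad j=1,\dots,n+2.
\end{equation}
We sum over $j$ and use $D_0=D_{n+2}=0$. This gives
\begin{equation}\label{eq:system}
\sum_jv_j=0,\qquad\sum_jv_jz_{i,j}=0\quad\text{for }i=0,\dots,m.
\end{equation}

Conversely, let $v$ satisfy \eqref{eq:system}. Then \eqref{eq:differences} defines a straight polygon for each round, and the functions $D_j$ of consecutive rounds differ by constants. By Lemma \ref{lem:operations} these polygons belong to exactly one run, in which the final free moves set all heights to zero. So the runs are in linear bijection with the solutions of \eqref{eq:system}.

By \eqref{eq:z}, the system \eqref{eq:system} is equivalent to
\[
\sum_{j=1}^{n+2}v_j=0,\qquad\sum_{j=1}^{n+2}g_{4j-4}v_j=0,\qquad\sum_{j=1}^nA_{i,j}v_j=0\quad\text{for }i=1,\dots,m.
\]
The first two equations just determine $v_{n+1}$ and $v_{n+2}$ from $v_1,\dots,v_n$. The kink at $z_{0,j}$ before the move which creates $e_j$ is $v_j$, so $t_{e_j}=v_j$ by Lemma \ref{lem:runs}. The same lemma now gives the bijection from $V$ onto $\ker A$.

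Finally let $g_k=k$ and $\eps=1/(20(m+1))$. Then $\eps'=\eps^2(1+\eps)/(1-\eps)^2\le\eps$, and neighbouring particles are always at a distance between $\frac12$ and $2$. Suppose that $|v_j|\le1$ for $j\le n$. Then $v_{n+1},v_{n+2}=O(n^2)$, and the polygons given by \eqref{eq:differences} have heights $O(n^3)$. So $\zeta=O(n^3\eps^{-2})$ in each lift, and all heights and kinks of the run are $O(n^3\eps^{-2})$. This bounds $t_e$ for cuts and extensions. For a free move, $(1-\lambda)t_e$ is the change of the kink at the neighbour $w$ in \eqref{eq:butterfly}, and $|1-\lambda|\ge\eps/2$. Thus $t_e=O(n^3\eps^{-3})$ in all cases.
\end{proof}

\section{Universality and Complexity of (P)}\label{sec:universal}

For $A\in[-1,1]^{m\times n}$ and $l,r\in[0,1]^n$ with $l\le r$, let
\[
Z(A,l,r)=\{u\in\R^n:\ Au=0,\ l\le u\le r\}.
\]
Every system of linear equations with finite lower and upper bounds on the variables can be put into this form with linearly many operations. We rescale the variables, attach the right-hand side to a new variable with $l_j=r_j=1$, and rescale the equations.

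\begin{theorem}\label{theo:main}
Let $c$ be the straddle or any other payoff satisfying the Hobson Neuberger condition, and let $A\in[-1,1]^{m\times n}$. There are points $x_1,\dots,x_N$ and $y_1,\dots,y_M$ with $N+M=O(mn)$ and the following property. To all $l,r$ one can assign a probability measure $\mu$ on the $x_j$, a signed measure $\nu$ on the $y_i$ with the same mass and mean, and a number $H$, such that:
\begin{enumerate}
\item[(a)] $Z(A,l,r)\neq\emptyset$ if and only if $\nu\ge0$, $\mu\le_c\nu$ and $P(\mu,\nu)=H$. Whenever $\nu\ge0$ and $\mu\le_c\nu$, we have $P(\mu,\nu)\le H$.
\item[(b)] If $Z(A,l,r)\ne\emptyset$, the set of optimal plans of (P) is affinely isomorphic to $Z(A,l,r)$. Each coordinate of $u$ is an affine function of a single entry of the plan.
\item[(c)] When $r-l$ is kept fixed, $\mu$ is constant, and $\nu$ and $H$ are affine functions of $l$.
\end{enumerate}
\end{theorem}

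\begin{proof}
For the straddle we use the schedule of Theorem \ref{theo:kernel} with $g_k=k$ and $\eps=1/(20(m+1))$. Its triples are exposed by Lemma \ref{lem:straddle}. For a general payoff we take $g_0,\dots,g_K$ from Lemma \ref{lem:general}. The order of the moves does not depend on $\eps$, so that lemma applies once $\eps$ is small.

By Theorem \ref{theo:kernel} there is an $R>0$ such that $|t_e|\le R$ for all $e$ whenever $t\in V$ and $0\le t_{e_j}\le1$ for all $j$. Put $[a_{e_j},b_{e_j}]=[l_j,r_j]$, and $[a_e,b_e]=[-R,R]$ for all other triples. Then $t\mapsto(t_{e_j})_j$ maps $\{t\in V:a\le t\le b\}$ bijectively onto $Z(A,l,r)$. Define $\mu,\nu,H$ by \eqref{eq:marginals}. Parts (a) and (b) follow from Lemma \ref{lem:transfer} and the fact that $H$ is the cost of a superhedge. Part (c) can be read off from \eqref{eq:marginals}.
\end{proof}

Under the martingale Spence Mirrlees condition the optimal set of (P) is a single point \cite{BS}. Here it is subject to no restriction at all.

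\begin{corollary}\label{cor:polytope}
Let $c$ satisfy the Hobson Neuberger condition. Every nonempty polytope is affinely isomorphic to the set of optimal plans of (P) for some finitely supported marginals $\mu\le_c\nu$.
\end{corollary}

\begin{proof}
With slack variables, a polytope becomes the solution set of a system of linear equations in bounded variables.
\end{proof}

For the straddle the construction is explicit, which leads to the next result. In part (a) we count arithmetic operations and comparisons of real numbers. In (b) and (c) the data are rational and written in binary, and hardness refers to $\mathsf{NC}$ reductions, see \cite{GHR}.

\begin{theorem}\label{theo:complexity}
Let $c(x,y)=|y-x|$.
\begin{enumerate}
\item[(a)] Suppose that $P(\mu,\nu)$ can be computed in $O((N+M)^\alpha)$ operations for some $\alpha\ge1$, given sorted atoms. Then one can decide in $O((mn)^\alpha)$ operations whether a system of $m$ linear equations in $n$ bounded variables is solvable. If an optimal plan can be computed within the former bound, a solution can be found within the latter.
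\item[(b)] Deciding whether $P(\mu,\nu)\ge H$ is $\mathsf P$-complete. This holds already for marginals $\mu\le_c\nu$ on a common grid $\{0,1,\dots,G\}$, given by the lists of all their weights.
\item[(c)] The same question is $\mathsf P$-hard for marginals with piecewise constant densities.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the proof of Theorem \ref{theo:main} take $R=C(mn)^3$. The algorithm lists the positions of each particle in increasing order, so $\cY$ comes sorted, and $\psi$ is obtained by a running sum. Each of $x_e,\varphi_e,\rho_e,\gamma_e$ takes a bounded number of operations. The $x_e$ also come sorted. Indeed, with the convex function $\psi^*(p)=\max_{y\in\cY}(py-\psi(y))$ and the notation of Lemma \ref{lem:straddle},
\begin{equation}\label{eq:xe}
x_e=\tfrac12\big(\psi^*(p+2)-\psi^*(p)\big),\qquad p=2k-2+\theta_\tau,
\end{equation}
and this is nondecreasing in $p$. So $\mu,\nu,H$ are computed in $O(mn)$ operations. By Lemma \ref{lem:order} and running sums, so are the checks of $\nu\ge0$ and $\mu\le_c\nu$. If a check fails, the system has no solution. Otherwise we apply Theorem \ref{theo:main}.

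(b) The problem is in $\mathsf P$ because it is a linear program \cite{Sch}. For hardness we use the standard encoding of the circuit value problem, see \cite{GHR}. Take a variable in $[0,1]$ for each wire of a Boolean circuit. Fix the input variables at their values, and fix the output variable and one further variable $u_0$ at $1$. A negation with input $u$ and output $w$ is written as $u+w=u_0$. A conjunction of two distinct wires $u,v$ with output $w$ is written as
\[
w+s_1=u,\qquad w+s_2=v,\qquad u+v+s_3=w+u_0
\]
with slack variables in $[0,1]$. This gives a set $Z(A,l,r)$ with $A_{i,j}\in\{0,\pm1\}$ which is nonempty if and only if the circuit outputs $1$.

With $d=20(m+1)$, all positions of the schedule are multiples of $1/(d(d-1)^2)$. The slopes of $\psi$ are multiples of $1/(2(T+1))$. By \eqref{eq:xe}, multiplication by $4(T+1)d(d-1)^2$ therefore puts all atoms on a grid $\{0,\dots,G\}$ of polynomial size. It multiplies the price by the same factor, and we scale $H$ accordingly. All numbers are obtained by a bounded nesting of arithmetic operations and sums of polynomially many rationals. So the reduction, including the two checks in (a), is in $\mathsf{NC}$. If a check fails, we output a fixed negative instance.

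(c) Take an instance $\mu,\nu,H$ from (b). By the usual size bounds for linear programs \cite[Chapter 10]{Sch}, there is an integer $p$, given by a fixed polynomial in the input size, with two properties: (D) has an optimal solution with $|h_j|\le2^p$ for all $j$, and $P(\mu,\nu)<H$ implies $P(\mu,\nu)\le H-2^{-p}$. Let $\mu'$ and $\nu'$ be the convolutions of $\mu$ and $\nu$ with the uniform law on $[-\eta,\eta]$, where $\eta=2^{-2p-3}$.

Adding the same independent uniform variable to $X$ and $Y$ shows that $\mu'\le_c\nu'$ and $P(\mu',\nu')\ge P(\mu,\nu)$. Conversely, let $(X',Y')$ be a martingale with marginals $\mu',\nu'$, and round it to integers $(X,Y)$, which have the laws $\mu,\nu$. Since $\Eop[h(X)(Y'-X')]=0$, the optimal superhedge gives
\[
\Eop|Y'-X'|\le2\eta+P(\mu,\nu)+\Eop[h(X)(Y-X)]\le P(\mu,\nu)+2\eta(1+2^p).
\]
The last term is smaller than $2^{-p}$. Hence $P(\mu',\nu')\ge H$ if and only if $P(\mu,\nu)\ge H$.
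\end{proof}

\section{The Size of Pricing Formulas}\label{sec:formula}

We now turn to explicit solutions. We fix the points $x_j$ and $y_i$ and regard the price as a function of the weights.

\begin{definition}
A \emph{formula} is an expression built from the variables $\omega_j,\vartheta_i$ and real constants by the binary operations $+,-,\cdot,/,\max$ and the comparison $(a,b)\mapsto1_{[a\le b]}$. Its \emph{size} is the number of occurrences of variables and constants. It is a \emph{pricing formula} if, for all probability weights with $\mu\le_c\nu$, it involves no division by zero and has the value $P(\mu,\nu)$.
\end{definition}

The constants may depend on the supports and on the payoff in any way. Every fixed nesting of sums, maxima and minima over the atoms leads to a formula of size polynomial in $N+M$.

\begin{remark}\label{rem:short}
Under the martingale Spence Mirrlees condition there is a pricing formula of polynomial size. Let $\mu_j$ be the restriction of $\mu$ to its $j$ smallest atoms, and write $U_\sigma(z)=\int(z-y)_+\,\sigma(dy)$. By \cite[Theorem 4.18]{BJ} and \cite[Theorem 2]{BHN}, the left-monotone plan maps $\mu_j$ onto the measure $\nu_j$ given by
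\[
U_{\nu_j}=U_\nu-(U_\nu-U_{\mu_j})^{\mathrm{conv}},
\]
where the superscript denotes the largest convex minorant. At each atom this minorant is a minimum of $O((N+M)^2)$ linear functions of the weights, coming from chords and from rays parallel to the two asymptotes. The entries of the plan, and hence the price, are linear combinations of these minima and the weights.
\end{remark}

By the degree of a rational function we mean the larger of the degrees of its numerator and denominator.

\begin{lemma}\label{lem:pieces}
In a formula of size $S$, replace each variable by a polynomial in $s$ of degree at most two. Suppose that no division by zero occurs for $s$ in an open interval $J$. Then finitely many points divide $J$ into at most $(5S^4)^{\log_2S}$ open intervals, on each of which the formula is a rational function of degree at most $2S$.
\end{lemma}

\begin{proof}
We use induction on $S$, the case $S=1$ being clear. View the formula as a tree, and follow the path from the root which always enters an argument of maximal size. The other arguments along the path are called side formulas. There are fewer than $S$ of them, each of size at most $S/2$. By induction we can divide $J$ into at most $S(5S^4)^{\log_2S-1}$ intervals on which each side formula is a rational function of degree at most twice its size. Fix one such interval.

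Going up the path, we attach a list of rational functions to each node. The list of the leaf consists of its polynomial. At an arithmetic operation we combine each member of the list with the side function, discarding divisions by the zero function. At a maximum we add the side function to the list. At a comparison we replace the list by $\{0,1\}$. Each list has at most $S$ members, and their degrees are at most twice the size of the subformula at that node.

For each node, consider the differences between its side function and the members of the list just below it. There are at most $S^2$ such differences in all, each of degree at most $2S$. Remove the zeros and poles of those which do not vanish identically. These are at most $4S^3$ points. On each remaining interval all the differences have constant sign. By induction along the path, each node therefore agrees there with a single member of its list. The total number of intervals is at most $(4S^3+1)\,S\,(5S^4)^{\log_2S-1}\le(5S^4)^{\log_2S}$.
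\end{proof}

\begin{theorem}\label{theo:formula}
There is a $\delta>0$ with the following property. Let $c$ be the straddle or any other payoff satisfying the Hobson Neuberger condition. For every sufficiently large $L$ there are points $x_1,\dots,x_N$ and $y_1,\dots,y_M$ with $N+M\le L$ for which every pricing formula has size at least $\exp(\delta L^{1/4})$.
\end{theorem}

\begin{proof}
Let $f(u)=u(1-u)$ and $\Lambda(u)=\min\{2u,2-2u\}$. For $s\in[0,1]$ consider the system
\begin{equation}\label{eq:tent}
u_0=s,\qquad u_k\le\Lambda(u_{k-1})\quad(1\le k\le n),\qquad w=\sum_{k=1}^n4^{-k}u_k,\qquad w=f(s)
\end{equation}
in variables $u_0,\dots,u_n,w\in[0,1]$. We have $4f(u)=\Lambda(u)+f(\Lambda(u))$, and $u+f(u)$ is strictly increasing on $[0,1]$. So the inequalities in \eqref{eq:tent} imply
\[
f(u_0)\ge\sum_{k=1}^n4^{-k}u_k+4^{-n}f(u_n),
\]
with equality if and only if $u_k=\Lambda(u_{k-1})$ for all $k$. Hence \eqref{eq:tent} is solvable if and only if the $n$-th iterate of $\Lambda$ maps $s$ to $0$ or $1$. This is the case exactly for the $2^n+1$ points of $2^{-n}\Z\cap[0,1]$.

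With slack variables and a variable fixed at $1$, the system takes the form $Z(A,l,r)$, where $A$ has $O(n)$ rows and columns. Only the bounds which fix $u_0$ and $w$ depend on $s$, and $r-l$ does not. Theorem \ref{theo:main} yields supports with $O(n^2)$ points, a fixed measure $\mu$, and a measure $\nu_s$ and a number $H_s$ which are polynomials in $s$ of degree at most two. By Lemma \ref{lem:order}, the set
\[
\Sigma=\{s\in[0,1]:\ \nu_s\ge0,\ \mu\le_c\nu_s\}
\]
is defined by $O(n^2)$ inequalities of degree at most two. It is thus a union of $O(n^2)$ intervals, some of which may be points. By Theorem \ref{theo:main}(a), the function $s\mapsto H_s-P(\mu,\nu_s)$ has exactly $2^n+1$ zeros in $\Sigma$.

Now take a pricing formula of size $S$, and apply Lemma \ref{lem:pieces} to the interior of each interval of $\Sigma$. On each of the resulting pieces, $H_s-P(\mu,\nu_s)$ is a rational function of degree at most $2S+2$. It does not vanish identically, so it has at most $2S+2$ zeros there. Counting the endpoints as well, we obtain
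\[
2^n\le O(n^2)\,(2S+4)\,(5S^4)^{\log_2S}.
\]
For large $n$, this shows that $\log S$ is at least a constant multiple of $\sqrt n$. It remains to choose $n$ as a small multiple of $\sqrt L$.
\end{proof}

\begin{remark}
The price is a linear function of an optimal plan. So there is no formula of polynomial size for the entries of an optimal plan either, and in particular no counterpart of the convex hull formula in Remark \ref{rem:short}.

Among polynomial payoffs the change occurs at degree four. Up to terms whose expectation is fixed by the marginals, a polynomial of degree at most three is a multiple of $xy^2$. By Remark \ref{rem:short} and its mirror image, it has a pricing formula of polynomial size. By Lemma \ref{lem:examples}, the payoff $-(y-x)^4$ has none.
\end{remark}

\section{An Example}\label{sec:example}

We illustrate the passage from a schedule to a straddle problem in a case where $V$ has dimension one. Three particles start at $0$, $12$ and $36$. The middle one makes two free moves, first to $18$ and then to $24$. A run raises the middle vertex to an arbitrary height and lowers it to zero again.

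The function $\psi$ of Lemma \ref{lem:straddle} has the slopes $\frac32,\frac73,\frac83,\frac72$. It takes the values $0,18,32,48,90$ at the points $0,12,18,24,36$. Intersecting the supporting lines gives the following data.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
Y_e&x_e&\varphi_e&h_e&\beta_e\\\hline
\{0,12,18\}&5&-\frac53&-\frac43&\frac13\delta_0-\delta_{12}+\frac23\delta_{18}\\
\{0,18,24\}&8&-\frac{16}3&-\frac53&\frac14\delta_0-\delta_{18}+\frac34\delta_{24}\\
\{12,18,36\}&28&-\frac{166}3&-\frac{10}3&-\delta_{12}+\frac43\delta_{18}-\frac13\delta_{36}\\
\{18,24,36\}&31&-\frac{200}3&-\frac{11}3&-\delta_{18}+\frac32\delta_{24}-\frac12\delta_{36}
\end{array}
\]
In this order, $V$ is spanned by $(3,-4,-3,2)$. Consider the marginals
\begin{align*}
\mu&=\tfrac1{42}(12\delta_5+9\delta_8+9\delta_{28}+12\delta_{31}),\\
\nu&=\tfrac1{42}(13\delta_0+5\delta_{12}+6\delta_{18}+5\delta_{24}+13\delta_{36}).
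\end{align*}
The martingale transport plans which send each $x_e$ into $Y_e$ are
\[
q=\frac1{42}\begin{pmatrix}
7+s&5-3s&2s&0&0\\
6-s&0&4s&3-3s&0\\
0&3s&4-4s&0&5+s\\
0&0&2-2s&2+3s&8-s
\end{pmatrix},\qquad0\le s\le1.
\]
All of them have the value $\frac{163}{21}$, which is also the cost of the superhedge. So $P(\mu,\nu)=\frac{163}{21}$, and the optimal plans form a segment. The algorithm of Section \ref{sec:algo} creates many such degrees of freedom and ties them together by arbitrary linear equations.

\end{document}
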